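# A Direct Proof of the Subdifferential Formula for Convex Marginal Functions under the Intersection Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Jourani computed the subdifferential of the marginal function of a parametric convex program at a parameter where the optimal value is finite and attained, assuming a metric intersection formula for the data. We prove their theorem by one estimate and one separation of convex sets. The proof uses no sum rule, no normal cone calculus and no subgradient of a distance function. It works in normed spaces without closedness assumptions, and gives the singular subdifferential under the same hypothesis.

**Key Words.** Marginal function; convex subdifferential; coderivative; intersection formula; separation theorem

**AMS Subject Classifications:** 49J53; 90C25; 90C31.

## 1 Introduction

Many rules of convex calculus follow from a single inequality between distances. Two subsets $C$ and $D$ of a normed space satisfy the *intersection formula* at $w_0\in C\cap D$ when, for some $a>0$ and $r>0$,

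$$d(w,C\cap D)\le a\big(d(w,C)+d(w,D)\big)\quad\text{whenever }\|w-w_0\|<r. \tag{1}$$

The property is also called subtransversality or local linear regularity. Two of its consequences concern us.

**Normal cones.** For closed convex sets in a Banach space, (1) gives

$$N(w_0;C\cap D)=N(w_0;C)+N(w_0;D). \tag{2}$$

See Bauschke, Borwein and Li [3] for Euclidean spaces and Ng and Yang [13] for Banach spaces. The nonconvex counterpart is discussed in [11, Section 8.1].

**Marginal functions.** Jourani [12] applied intersection formulas to estimate subdifferentials of $m(x)=\inf\{f(x,y):y\in F(x)\}$. For closed convex data in Banach spaces, An and Jourani [1, Theorem 4.1] obtained an exact formula for $\partial m$ by imposing (1) on $\operatorname{epi}f$ and $\operatorname{Gr}F\times\mathbb R$. Huong, An and Xu [10] continued this study through intersection rules for normal cones. Hai, Lara and Mordukhovich [8] treated regular and singular regular subgradients under a condition on subgradients of distance functions. The formula of [1] is known to remain true in normed spaces; see its use in [16, proof of Theorem 3.6].

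Our purpose is to give a simpler proof of [1, Theorem 4.1]. Membership in either side of the formula is a linear inequality, and we pass from one inequality to the other by separating a convex set from an open cone. The contribution is the proof, and we claim no novelty for the formulas.

Section 2 fixes the notation. Section 3 gives a sufficient condition for (1), needed only to recover the further results of [1, Section 4]. The proof of the main theorem is in Section 4 and depends on Section 2 alone. Section 5 compares it with earlier arguments, and Section 6 concludes.

## 2 Preliminaries

All spaces are real normed spaces, and products carry the sum norm. We write $\mathbb B$ for the closed unit ball and $d(w,\Omega)=\inf_{v\in\Omega}\|w-v\|$. The *normal cone* to $\Omega\subset E$ at $w_0\in\Omega$ is

$$N(w_0;\Omega)=\{w^*\in E^*:\langle w^*,w-w_0\rangle\le0\ \ \forall w\in\Omega\}.$$

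For $\varphi:E\to[-\infty,+\infty]$, put $\operatorname{dom}\varphi=\{w:\varphi(w)<+\infty\}$ and $\operatorname{epi}\varphi=\{(w,t)\in E\times\mathbb R:t\ge\varphi(w)\}$. If $\varphi(w_0)$ is finite, the *subdifferential* and the *singular subdifferential* at $w_0$ are

$$\partial\varphi(w_0)=\{w^*\in E^*:\langle w^*,w-w_0\rangle\le\varphi(w)-\varphi(w_0)\ \ \forall w\in E\},$$

$$\partial^\infty\varphi(w_0)=\{w^*\in E^*:(w^*,0)\in N((w_0,\varphi(w_0));\operatorname{epi}\varphi)\}=N(w_0;\operatorname{dom}\varphi).$$

A multivalued function $F:X\rightrightarrows Y$ has graph $\operatorname{Gr}F=\{(x,y):y\in F(x)\}$. Its *coderivative* at $(x_0,y_0)\in\operatorname{Gr}F$ is

$$D^*F(x_0,y_0)(y^*)=\{x^*\in X^*:(x^*,-y^*)\in N((x_0,y_0);\operatorname{Gr}F)\}.$$

The main proof quotes only the following result.

**Separation theorem** (see [15, Theorem 3.4(a)]). *Let $A$ and $U$ be disjoint nonempty convex subsets of a normed space $E$, with $U$ open. Then there are $\Lambda\in E^*$ and $\gamma\in\mathbb R$ such that $\Lambda\le\gamma$ on $A$ and $\Lambda>\gamma$ on $U$.*

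## 3 Intersection formulas

This section is used only in Corollary 4.1.

A set $\Omega$ is *compactly epi-Lipschitzian* (CEL) at $w_0\in\Omega$, in the sense of [4], if for some compact set $K$ and some $s>0$,

$$\Omega\cap(w_0+s\mathbb B)+\tau s\mathbb B\subset\Omega-\tau K\quad\forall\tau\in[0,s].$$

In particular, the sum of $\Omega$ and a suitable compact set has nonempty interior. The next statement is a variant of the CEL criterion from [9] quoted in [1, Proposition 3.2]. Its proof combines the usual open mapping argument (cf. [14]) with a convex combination argument (cf. [2]).

**Proposition 3.1.** *Let $C$ and $D$ be closed convex subsets of a Banach space and let $w_0\in C\cap D$. Assume that $C-D+K$ has nonempty interior for some compact set $K$, and that $N(w_0;C)\cap[-N(w_0;D)]=\{0\}$. Then $C$ and $D$ satisfy the intersection formula at $w_0$.*

*Proof.* Take $w_0=0$ and put $S=(C\cap\mathbb B)-(D\cap\mathbb B)$. The convex sets $nS$, $n\ge1$, increase to a convex cone containing $C-D$. A continuous linear functional that is nonpositive on this cone belongs to $N(0;C)\cap[-N(0;D)]$. So the cone is dense, by separation.

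By Baire's theorem, one of the closed sets $\operatorname{cl}(nS)+K$ contains a ball. After translating $K$, we may take this ball to be $\rho\mathbb B$ with $\rho>0$. Density and compactness give $K\subset kS+\frac\rho4\mathbb B$ for some $k$. Hence

$$\rho\mathbb B\subset(n+k)S+\tfrac\rho2\mathbb B .$$

By iteration, each point of $\rho\mathbb B$ has the form $(n+k)\sum_{j\ge0}2^{-j}(c_j-e_j)$ with $c_j\in C\cap\mathbb B$ and $e_j\in D\cap\mathbb B$. These two sets are convex and complete, so $\delta\mathbb B\subset S$ for $\delta=\rho/(2n+2k)$.

Now let $\|w\|<1$, and take $e\in D$ and $c\in C$ with $\|w-c\|\le1$. Put $\varepsilon=\|c-e\|$, and choose $c'\in C\cap\mathbb B$ and $e'\in D\cap\mathbb B$ with $\varepsilon(c'-e')=\delta(e-c)$. Then

$$v=\frac{\delta c+\varepsilon c'}{\delta+\varepsilon}=\frac{\delta e+\varepsilon e'}{\delta+\varepsilon}\in C\cap D,\qquad\|c-v\|\le\frac{3\varepsilon}{\delta}.$$

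Thus $d(w,C\cap D)\le\|w-c\|+\frac3\delta\big(\|w-c\|+\|w-e\|\big)$. Since $d(w,C)<1$, taking infima over $c$ and $e$ gives (1) with $r=1$ and $a=1+3/\delta$. □

## 4 Main results

Let $X$ and $Y$ be normed spaces, let $f:X\times Y\to[-\infty,+\infty]$ be convex, and let $F:X\rightrightarrows Y$ have convex graph. The marginal function is

$$m(x)=\inf\{f(x,y):y\in F(x)\},\qquad\inf\emptyset=+\infty .$$

Fix $x_0\in X$ and $y_0\in F(x_0)$ with $m(x_0)=f(x_0,y_0)\in\mathbb R$, and write

$$C_1=\operatorname{epi}f,\qquad C_2=\operatorname{Gr}F\times\mathbb R,\qquad w_0=(x_0,y_0,f(x_0,y_0)).$$

The setting of [1] is the case where $X$ and $Y$ are complete and $C_1$ and $C_2$ are closed.

**Theorem 4.1** (cf. [1, Theorem 4.1]). *If the convex sets $C_1$ and $C_2$ satisfy the intersection formula at $w_0$, then*

$$\partial m(x_0)=\bigcup_{(x^*,y^*)\in\partial f(x_0,y_0)}\big\{x^*+D^*F(x_0,y_0)(y^*)\big\}. \tag{3}$$

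*Proof.* Translate so that $w_0=0$. Fix $u^*\in X^*$ and, writing $z=(x,y)$, define the continuous linear functional

$$\ell(z,t)=\langle u^*,x\rangle-t .$$

*Step 1: the two sides.* By the definition of $m$, we have $u^*\in\partial m(0)$ if and only if

$$\ell\le0\quad\text{on }C_1\cap C_2. \tag{4}$$

By the definition of $D^*F$, the vector $u^*$ lies in the right side of (3) if and only if some $z^*\in N(0;\operatorname{Gr}F)$ satisfies $(u^*,0)-z^*\in\partial f(0)$. These two conditions on $z^*\in(X\times Y)^*$ amount to

$$\ell(z,t)\le\langle z^*,z-c\rangle\quad\forall(z,t)\in C_1,\ \forall c\in\operatorname{Gr}F. \tag{5}$$

Indeed, they are the cases $(z,t)=0$ and $c=0$ of (5), and adding those cases gives (5). Taking $c=z$ shows that (5) implies (4). It remains to assume (4) and find $z^*$.

*Step 2: the estimate.* For any $w$ and any $v\in C_1\cap C_2$, (4) gives $\ell(w)\le\ell(w-v)$. Hence $\ell(w)\le\|\ell\|\,d(w,C_1\cap C_2)$.

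Let $w=(z,t)\in C_1$ and $c\in\operatorname{Gr}F$, and choose $\tau\in(0,1]$ with $\tau\|w\|<r$. By convexity, $\tau w\in C_1$ and $\tau(c,t)\in C_2$. So (1) yields

$$\tau\,\ell(z,t)\le\|\ell\|\,d(\tau w,C_1\cap C_2)\le a\|\ell\|\,d(\tau w,C_2)\le\tau\,a\|\ell\|\,\|z-c\|. \tag{6}$$

*Step 3: the separation.* By (6), the convex sets

$$A=\{(z-c,\ell(z,t)):(z,t)\in C_1,\ c\in\operatorname{Gr}F\},\qquad U=\{(h,s):s>a\|\ell\|\,\|h\|\}$$

are disjoint in $(X\times Y)\times\mathbb R$, and $U$ is open. Take $\Lambda$ and $\gamma$ from the separation theorem. Since $0\in A\cap\operatorname{cl}U$, we have $\gamma=0$. Since $(0,1)\in U$, we have $\Lambda(0,1)>0$, so we may rescale to get $\Lambda(h,s)=s-\langle z^*,h\rangle$ with $z^*\in(X\times Y)^*$. The inequality $\Lambda\le0$ on $A$ is now exactly (5). □

Changing $\ell$ gives the singular subdifferential.

**Theorem 4.2.** *Under the hypothesis of Theorem 4.1,*

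$$\partial^\infty m(x_0)=\bigcup_{(x^*,y^*)\in\partial^\infty f(x_0,y_0)}\big\{x^*+D^*F(x_0,y_0)(y^*)\big\}. \tag{7}$$

*Proof.* Take $\ell(z,t)=\langle u^*,x\rangle$ in the preceding proof. The projection of $C_1\cap C_2$ on $X$ is $\operatorname{dom}m$, so (4) now says that $u^*\in\partial^\infty m(0)$. The case $c=0$ of (5) now says that $(u^*,0)-z^*\in\partial^\infty f(0)$. The rest of the proof used only the linearity and continuity of $\ell$. □

The following consequence contains both Corollary 4.1 and Theorem 4.2 of [1].

**Corollary 4.1.** *In the setting of this section, let $X$ and $Y$ be Banach spaces, $f$ lower semicontinuous and $\operatorname{Gr}F$ closed. Assume that $C_1$ or $C_2$ is CEL at $w_0$, or that $\operatorname{dom}f$ is CEL at $z_0=(x_0,y_0)$. Assume also one of the equivalent conditions*

$$N(w_0;C_1)\cap[-N(w_0;C_2)]=\{0\},\qquad N(z_0;\operatorname{dom}f)\cap[-N(z_0;\operatorname{Gr}F)]=\{0\}.$$

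*Then (3) and (7) hold.*

*Proof.* The two conditions are equivalent because $N(w_0;C_2)=N(z_0;\operatorname{Gr}F)\times\{0\}$, while $(z^*,0)\in N(w_0;C_1)$ means $z^*\in N(z_0;\operatorname{dom}f)$. The set $C_1-C_2=(\operatorname{dom}f-\operatorname{Gr}F)\times\mathbb R$ contains translates of $C_1$, of $-C_2$ and of $\operatorname{dom}f\times\mathbb R$. In each case, therefore, $C_1-C_2+K$ has nonempty interior for some compact $K$. Apply Proposition 3.1 and Theorems 4.1 and 4.2. □

## 5 Comparisons with some known results

**The original proof.** The inclusion $\subset$ in (3) is obtained in [1] through four stages.

1. Normal cones are represented by subdifferentials of distance functions (Proposition 2.1 there).
2. Normals, and then subgradients of distance functions, are transferred from $\operatorname{epi}m$ to $C_1\cap C_2$ (Lemmas 4.1 and 4.2).
3. Inequality (1) is turned into an inclusion between subdifferentials of three distance functions (one implication of Proposition 3.1 there). This rests on the Moreau–Rockafellar sum rule, which is itself proved by separation.
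4. The resulting functionals are rescaled and identified.

The opposite inclusion has its own computation. Our proof keeps only the elementary bound $\ell\le\|\ell\|\,d(\cdot,C_1\cap C_2)$ and one separation. The separating functional is already the required multiplier, and (5) handles both inclusions.

**Two shorter routes through known calculus.** One can apply (2) to the normal $(u^*,0,-1)$. That derivation is brief because (2) contains the difficulty: its usual proof consists of stages 1 and 3 above.

Alternatively, one can penalize the constraint and apply the sum rule to $f+L\,d(\cdot,\operatorname{Gr}F)$. This needs estimate (6) to show that the penalty is exact, then the sum rule, and then a passage from subgradients of the distance function to normals. Step 3 replaces the last two operations by a single separation, which the proof of the sum rule would require anyway.

**Origin of the ideas.** The devices we use are classical. The first inequality of Step 2 is Clarke's exact penalization [6, Proposition 2.4.3] for a linear function. Estimate (6) is a calmness inequality for translations of the constraint set; see Burke [5] for the equivalence of calmness and exact penalization. Step 3 is the geometric argument that obtains a multiplier from such a bound, as in Gale [7]. What shortens the proof is to apply (1) only at points of $C_1$. One distance term then vanishes, and what remains is the bound needed for separation.

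Some Hahn–Banach principle must enter every proof, as the next example shows.

**Example 5.1.** Fix $e\in Y\setminus\{0\}$, and take $F(x)=\{0\}$ and $f(x,y)=\|y+e\|-\|e\|$. Then $C_1\cap C_2=X\times\{0\}\times\mathbb R_+$. For $w=(x,y,t)$ we have $d(w,C_2)=\|y\|$ and

$$-t\le f(x,y)-t+\|y\|\le d(w,C_1)+\|y\|.$$

So (1) holds at $0$ with $a=2$. Since $m\equiv0$, formula (3) forces $\partial f(0,0)\ne\emptyset$. That is, there is $y^*\in Y^*$ with $\|y^*\|=1$ and $\langle y^*,e\rangle=\|e\|$.

**Remark 5.1.** The proof of [1, Theorem 4.2] uses the closedness of $\operatorname{dom}f$. This does not follow from lower semicontinuity: on $\mathbb R^2$, take $f(x,y)=1/x$ for $x>0$ and $f(x,y)=+\infty$ otherwise. Corollary 4.1 shows that the statement of that theorem is nevertheless correct.

## 6 Conclusions

For convex data satisfying the intersection formula at an optimal solution with finite value, the formula of An and Jourani follows from the definitions, estimate (6) and one separation. The same argument computes the singular subdifferential. Completeness and closedness are used only when the intersection formula is itself derived from a CEL assumption and a normal cone condition.
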